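# The Constant and the Wiener Process as Extreme Cases of the Quantization Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss caused by adaptive quantization is studied for a slowly varying scalar parameter with an arbitrary law. The noise is independent and identically distributed with a regular positive density, and performance is the optimal causal mean squared error averaged over time. For a constant, the loss in decibels is a known quantity $L_q$, given by a ratio of Fisher informations. It is shown that, in the limit of slow variation and provided that the error is not exponentially small, no parameter loses more than $L_q$, and no parameter with independent increments loses less than $L_q/2$ in steady state. Among finely sampled centered Lévy processes with an exponential moment, and when $L_q>0$, the losses fill the interval $[L_q/2,L_q)$ and only the Wiener process attains $L_q/2$. If such a process is integrated $m-1$ times, the smallest long-run loss is $(1-\frac1{2m})L_q$. Two examples show that the upper bound can fail for exponentially small errors and for noncausal estimation.

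## I. Introduction

A sensor that sends a few bits per sample is often designed before the dynamics of the measured quantity are known. The price of quantization, however, is usually computed for one model of these dynamics. It is therefore useful to know how far this price can move when the model changes.

For a constant parameter the price is well understood. In [2], feedback was used to place the quantizer offset, and the best one-bit variance in Gaussian noise was found to be $\pi/2$ times the unquantized one. In [3], this factor was shown to be optimal among adaptive one-bit schemes.

In [1], Farias and Brossier analyzed a recursive estimator whose last estimate is the offset of a multilevel quantizer. They found a loss $L_q$ for a constant, and approximate losses $L_q/2$ for a Wiener process and $2L_q/3$ for a Wiener process with drift. They suggested that the motion of the parameter acts as a kind of dither. In [4], the factor $1/2$ was also obtained from Bayesian Cramér–Rao bounds, for one-bit tracking in a slow state-space model.

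For unquantized data, score-transformed Kalman filters are asymptotically optimal when the signal is Gaussian or becomes Gaussian in the limit [5], [6]. In [7], Bayesian Cramér–Rao bounds were given for general signals under arbitrary adaptive measurements. These bounds exclude jumps and need not be attained for non-Gaussian signals, so they do not determine a ratio of optimal errors.

The question treated here is whether the fractions in [1] are accidents of three models. Can some motion make quantization more costly than it is for a constant? Can some random walk make it cheaper than it is for the Wiener process? Under the assumptions of Section II, in the limit of slow variation and for errors that are not exponentially small, the following answers are obtained.

- *The constant is the worst case.* No process loses more than $L_q$. No Gaussian, Markov or stationary structure is needed.
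- *The Wiener process is the best random walk.* With independent increments, the steady-state loss is at least $L_q/2$. For a finely sampled Lévy process with an exponential moment, any jump component makes the inequality strict if $L_q>0$.
- *Gaussian driving noise remains best after integration.* For the same Lévy processes integrated $m-1$ times, the smallest long-run loss is $(1-\frac1{2m})L_q$.

The optimal filters are in general infinite dimensional, and they are never computed. The loss is expressed through mutual informations, which are then compared.

Section II states the problem. Section III gives the algorithm and reduces the problem to white Gaussian noise. Section IV proves the information inequalities. Section V gives the results on the loss, and Section VI concludes.

## II. Problem statement

A real process $X_1,X_2,\dots$, with $X_0=0$, is observed through
$$Y_k=X_k+V_k .$$
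The $V_k$ are independent and identically distributed (i.i.d.), are independent of $X$, and have density $f$ and distribution function $F$. Relative entropy is denoted by $\mathrm{KL}$, mutual information by $\mathsf I$, and $(X_1,\dots,X_k)$ by $X^k$.

*Assumptions (on the noise):*

- **A1.** $f$ is positive and absolutely continuous, and $I_c=\int f'^2/f<\infty$.
- **A2.** $K(t)=\mathrm{KL}(f(\cdot-t)\,\|\,f)$ satisfies $K(t)\sim I_ct^2/2$ as $t\to0$, and $K(t)\le C(1+|t|^p)$ for some integer $p\ge2$.

These hold for Student's-t noise and for generalized Gaussian noise with shape parameter at least 1. Symmetry and unimodality are not required.

The sensor sends $i_k=Q_k(Y_k)$. Here $Q_k$ is a threshold quantizer with at most $N_I\ge2$ intervals, whose thresholds may be any functions of $i^{k-1}$. For thresholds $-\infty=\tau_0<\dots<\tau_N=\infty$, let
$$I(Q)=\sum_{i=1}^{N}\frac{[f(\tau_{i-1})-f(\tau_i)]^2}{F(\tau_i)-F(\tau_{i-1})},\qquad I_q=\sup_{Q:\,N\le N_I} I(Q),\qquad L_q=10\log_{10}\frac{I_c}{I_q}.$$
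Then $0<I_q\le I_c$.

For a horizon $n$, let $\mathrm{MSE}_q$ be the infimum of $\frac1n\sum_{k\le n}\mathbb E(\hat X_k-X_k)^2$ over all threshold rules and all estimators $\hat X_k(i^k)$. Let $\mathrm{MSE}_c$ be the infimum over estimators $\hat X_k(Y^k)$. The law of $X$ is known in both cases. The steady state, written $n=\infty$, is defined by taking the upper limit of each quantity. The loss is
$$L=10\log_{10}(\mathrm{MSE}_q/\mathrm{MSE}_c).$$

*Assumption (on the parameter):*

- **A3.** $X$ is $\varepsilon$-slow: $\ \mathbb E\exp(|X_k-X_j|/\varepsilon)\le2^{k-j}$ for $0\le j<k\le n$.

This holds if the increments $W_k=X_k-X_{k-1}$ satisfy $\mathbb E[e^{|W_k|/\varepsilon}\mid X^{k-1}]\le2$. It covers a Wiener process with small variance and drift, and every process with $|W_k|\le\varepsilon/2$. An unknown constant is represented by $W_1$. A family of problems with $\varepsilon\to0$ is called *regular* if $\mathrm{MSE}_c\ge e^{-o(1/\varepsilon)}$.

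The reference model is
$$dZ_t=\sqrt s\,x_t\,dt+dB_t,\qquad 0\le t\le T,$$
where $B$ is a standard Wiener process independent of $x$, and $\int_0^T\mathbb Ex_t^2\,dt<\infty$. Write $M_T(s)$, or $M_T[x](s)$, for $\mathsf I(x;Z_0^T)$, and put
$$\hat x_t=\mathbb E[x_t|Z_0^t],\qquad P_t=\mathrm{Var}(x_t|Z_0^t),\qquad S_t=\mathbb E\,\mathrm{Var}(x_t|Z_0^T).$$
The theorems of Duncan [8] and of Guo, Shamai and Verdú [9] state that
$$2M_T(s)=s\int_0^T\mathbb EP_t\,dt,\qquad 2M_T'(s)=\int_0^TS_t\,dt. \tag{1}$$
In particular, $M_T$ is nondecreasing and concave, and it vanishes at 0.

The sequence $X$ is identified with $x_t=X_{\lfloor t\rfloor+1}$. Then $M_n(s)=\mathsf I(X^n;\sqrt sX^n+\xi^n)$, where the letter $\xi$ always denotes fresh standard Gaussian noise. Put $\Psi_n(s)=2M_n(s)/(ns)$ and $\Psi_\infty=\limsup_n\Psi_n$. It follows that
$$\Psi_n(s)\ \text{is nonincreasing and}\ \ s\Psi_n(s)\ \text{is nondecreasing}. \tag{2}$$

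## III. General algorithm and its performance

This section establishes the following reduction.

**Proposition 1.** *Assume A1–A3 and let $\delta>0$. There are $c,\varepsilon_0>0$, depending only on $f$, $N_I$ and $\delta$, such that for all $\varepsilon\le\varepsilon_0$ and $n\le\infty$,*
$$|\mathrm{MSE}_q-\Psi_n(I_q)|\le\delta\Psi_n(I_q)+e^{-c/\varepsilon},\qquad |\mathrm{MSE}_c-\Psi_n(I_c)|\le\delta\Psi_n(I_c)+e^{-c/\varepsilon}.$$

For $\rho>0$, let $G(u)=(|u|-\rho)_+^p$. In this section the constants never depend on the law of $X$, on $n$ or on $\varepsilon$.

### A. Offset recursion

Fix a quantizer $Q$ with $N\ge2$ outputs, numbered in increasing order, and put $\eta(i)=(i-\mathbb EQ(V))/N$. The offset follows the recursion of [1] with these levels:
$$b_1=0,\qquad b_{k+1}=b_k+\gamma\,\eta[Q(Y_k-b_k)]. \tag{3}$$
Its only role is to stay near $X_k$. The estimate itself will be the conditional mean of $X_k$.

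**Lemma 1.** *For each $\rho>0$ there is a gain $\gamma$ proportional to $\varepsilon$ such that $\mathbb EG(X_k-b_k)\le Ce^{-c/\varepsilon}$ for all $k\le n$ and $\varepsilon\le1$.*

*Proof.* The function $\bar\eta(e)=\mathbb E\eta[Q(e+V)]$ is strictly increasing and vanishes at 0. Put
$$\kappa=\min\{\bar\eta(\rho/2),-\bar\eta(-\rho/2)\}\in(0,1],\qquad \gamma=4\varepsilon/\kappa,\qquad \theta=\kappa/\gamma.$$
Let $e_k=X_k-b_k$, and let $\eta_k$ be the level used at time $k$. Condition on the whole path $X$ and on $V^{k-1}$. If $e_k\ge\rho/2$, Hoeffding's lemma gives $\mathbb Ee^{-\kappa\eta_k}\le e^{-\kappa^2/2}$. Otherwise $e^{\theta(e_k-\gamma\eta_k)}\le e^{1+\theta\rho/2}$. Since $e_{k+1}=e_k-\gamma\eta_k+W_{k+1}$, iteration gives
$$\mathbb E[e^{\theta e_k}|X]\le e^{1+\theta\rho/2}\sum_{j=0}^{k-1}e^{\theta(X_k-X_j)}e^{-(k-j-1)\kappa^2/2}.$$
By A3 and Jensen's inequality, $\mathbb Ee^{\theta|X_k-X_j|}\le e^{(k-j)\kappa^2/4}$. The same argument applies to $-e_k$, so $\mathbb Ee^{\theta|e_k|}\le Ce^{\theta\rho/2}$. The claim follows from $G(u)\le p!\,\theta^{-p}e^{\theta(|u|-\rho)}$. ∎

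### B. One observation

Let $p_u$ be the density of $(u+V,\sqrt{2I_c}\,u+\xi)$, and let $\ell_u=\dot p_u/p_u$ be its score. A *channel* is any randomized function $O$ of this pair. Its law is denoted by $\mathbb P_u$, and its Fisher information is $J(u)=\mathbb E_u(\mathbb E_u[\ell_u|O])^2$.

The expansion of mutual information for weak inputs is classical [10]. A version that is uniform over channels and inputs is needed here.

**Lemma 2.** *For each $\delta>0$ there are $\rho,C>0$ such that, for every channel and every random input $U$ with $\Gamma=\mathbb EG(U)<\infty$,*
$$|2\,\mathsf I(U;O)-J(0)\mathrm{Var}\,U|\le\delta\,\mathrm{Var}\,U+C\Gamma, \tag{4}$$
$$\mathrm{Var}\,\mathbb E[U|O]\le\delta\,\mathrm{Var}\,U+C\Gamma. \tag{5}$$

*Proof.* Put $\alpha=\delta/5$ and $J=J(0)\le3I_c$. For bounded $g$, let $\mu_g(u)=\mathbb E_ug(O)$. Then
$$2\mu_g'(u)-\mathbb E_ug^2=J(u)-\mathbb E_u\big(g-\mathbb E_u[\ell_u|O]\big)^2. \tag{6}$$
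The law of $\ell_u$ under $p_u$ does not depend on $u$. Choose $\beta$ so that clipping $\ell_u$ at $\pm\beta$ changes it by at most $\alpha$ in mean square. Let $g_u$ be the conditional mean of the clipped score given $O$. For $g=g_u$, the last term of (6) is at most $\alpha$.

Translation is continuous in $L^1$, both for $p_0$ and for $\dot p_0$. Hence $\rho$ can be chosen so that $\mu_g'(u)$ and $\mathbb E_ug^2$ are within $\alpha$ of their values at 0, for all $|u|\le2\rho$, all $|g|\le\beta$ and all channels. By (6), $J(u)\le J+4\alpha$ on this interval.

Let $\bar U$ be $U$ clipped at $\pm2\rho$, and let $a=\mathbb E\bar U$. Since $1+|u|^p\le CG(u)$ for $|u|>2\rho$,
$$\mathrm{Var}\,\bar U\le\mathrm{Var}\,U\le\mathrm{Var}\,\bar U+C\Gamma .$$

*Upper bound in (4).* Use $\mathsf I(U;O)\le\mathbb E\,\mathrm{KL}(\mathbb P_U\|\mathbb P_a)$. By data processing and A2, the event $|U|>2\rho$ contributes at most $C\Gamma$. Put
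$$\phi(r)=r\log r-r+1,\qquad \psi(r)=[\phi(r)-2(\sqrt r-1)^2]\,1_{r\ge1}.$$
The bracket has second derivative $r^{-1}-r^{-3/2}$. Thus $\psi$ is convex, $0\le\psi\le\phi$, $\psi(r)=O(|r-1|^3)$, and $\phi\le2(\sqrt r-1)^2+\psi$.

For $|u|\le2\rho$, the Cauchy–Schwarz inequality along the segment from $a$ to $u$ gives
$$\int(\sqrt{d\mathbb P_u}-\sqrt{d\mathbb P_a})^2\le\tfrac14(J+4\alpha)(u-a)^2.$$
With $t=u-a$, data processing for the $\psi$-divergence then gives
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_a)\le\tfrac12(J+4\alpha)t^2+\int\psi(p_t/p_0)\,p_0 .$$
The last integral does not depend on the channel, and it is $o(t^2)$. Indeed, $t^{-2}\psi(p_t/p_0)\to0$ almost everywhere. It is dominated by $t^{-2}\phi(p_t/p_0)$, which tends to $\ell_0^2/2$ almost everywhere and hence, by A2 and Scheffé's lemma, in $L^1(p_0)$. Reducing $\rho$ proves the upper bound.

*Lower bound in (4).* Take $g=g_0$ and $w=(\bar U-a)g(O)$. The Donsker–Varadhan inequality gives $\mathsf I(U;O)\ge\mathbb Ew-\mathbb E_\otimes(e^w-1)$, where $\mathbb E_\otimes$ refers to the product of the marginals. Here
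$$\mathbb Ew=\mathrm{Cov}(\bar U,\mu_g(U))\ge(\mu_g'(0)-\alpha)\mathrm{Var}\,\bar U-C\Gamma.$$
Since $\mathbb E_\otimes w=0$ and $|w|\le4\rho\beta$,
$$\mathbb E_\otimes(e^w-1)\le\tfrac12e^{4\rho\beta}(\mathbb E_0g^2+\alpha)\mathrm{Var}\,\bar U+C\Gamma .$$
For small $\rho$, (6) gives $2\,\mathsf I(U;O)\ge(J-5\alpha)\mathrm{Var}\,\bar U-C\Gamma$.

*Proof of (5).* Pinsker's inequality gives $\mathrm{Var}\,\mathbb E[\bar U|O]\le8\rho^2\mathsf I(U;O)$. Also $\mathbb E(U-\bar U)^2\le C\Gamma$. For small $\rho$, (5) therefore follows from (4). ∎

### C. The whole record

*Proof of Proposition 1.* It suffices to treat finite $n$. Take $\delta$ small and $\rho$ from Lemma 2. Consider any observations $O_k$ with the following properties:

- Given $X^n$ and $O^{k-1}$, $O_k$ is the output of a channel with input $X_k-b_k$. The channel and $b_k$ are functions of $O^{k-1}$.
- Every channel used has $J(0)=J$, for one fixed $J\in[I_q/2,3I_c/2]$.
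- $\mathbb EG(X_k-b_k)\le\Gamma$ for all $k$.

Let $D$ and $D^-$ be the time averages of $\mathbb E\,\mathrm{Var}(X_k|O^k)$ and $\mathbb E\,\mathrm{Var}(X_k|O^{k-1})$. The chain rule and Lemma 2, applied conditionally on $O^{k-1}$, give
$$\big|\tfrac2n\mathsf I(X^n;O^n)-JD^-\big|\le\delta D^-+C\Gamma,\qquad 0\le D^--D\le\delta D^-+C\Gamma. \tag{7}$$

Next, the observations are replaced one at a time by $\zeta_k=\sqrt sX_k+\xi_k$, as in the comparison of channels [11]. (A similar replacement underlies channel universality in matrix estimation [12].) With $H_k=(O^{k-1},\zeta_{k+1},\dots,\zeta_n)$, telescoping gives
$$\mathsf I(X^n;O^n)-M_n(s)=\sum_{k=1}^n\big[\mathsf I(X_k;O_k|H_k)-\mathsf I(X_k;\zeta_k|H_k)\big].$$
Apply (4) to both terms, conditionally on $H_k$. Each bracket is at most $C\Gamma$ for $s=J+2\delta$, and at least $-C\Gamma$ for $s=J-2\delta$. Together with (2) and (7), this yields
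$$|D-\Psi_n(J)|\le C_0\delta\,\Psi_n(J)+C\Gamma, \tag{8}$$
where $C_0$ does not depend on $\delta$. This bound is used three times, with $\Gamma\le Ce^{-c/\varepsilon}$ from Lemma 1.

1. *Continuous data.* Take $O_k=Y_k$, the offsets (3), and $J=I_c$.
2. *Upper bound on $\mathrm{MSE}_q$.* Take $O_k=Q(Y_k-b_k)$ and the offsets (3), with $J=I(Q)\ge I_q-\delta$.
3. *Lower bound on $\mathrm{MSE}_q$.* Take any threshold rule. Give the estimator the extra data $\sqrt\delta X_k+\xi_k'$, and compute $b_k$ from these data by Lemma 1. Let $J_k\le I_q$ be the Fisher information of $Q_k(b_k+u+V)$ at $u=0$. Give the estimator also $\sqrt{I_q-J_k}\,X_k+\xi_k''$. Together with $i_k$, these data form a channel with $J=I_q+\delta$, and they can only reduce the error.

By (2), replacing $J$ by $I_q$ in the last two cases changes $\Psi_n$ by a factor $1+O(\delta)$. Renaming $\delta$ and reducing $c$ completes the proof. ∎

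## IV. Information rates in white Gaussian noise

It remains to find how fast $M_T$ can grow with $s$. The following inequalities will be used for approximations:
$$\sqrt{M_T[x+y]}\le\sqrt{M_T[x]}+\sqrt{M_T[y]},\qquad M_T[y](s)\le\frac s2\int_0^T\mathbb Ey_t^2\,dt. \tag{9}$$
The second follows from (1). For the first, split the noise into independent parts with intensities $\lambda$ and $1-\lambda$, and observe $x$ and $y$ separately. Data processing and concavity give $M_T[x+y]\le M_T[x]/\lambda+M_T[y]/(1-\lambda)$, which is then minimized over $\lambda$.

### A. Independent increments

**Proposition 2.** *Let $x$ be right-continuous and square integrable. Suppose that for every $t$ its increments after $t$ are independent of its past, and that $\mathrm{Var}(x_{t+1}-x_t)\le\sigma^2$. For $T\ge2$ and $s>0$ there are deterministic $v_t\ge0$ such that*
$$2sM_T'(s)\le M_T(s)+1+s\sigma^2+\tfrac14\log T-\frac s4\int_0^{T-1}\mathbb E\frac{(P_t-v_t)^2}{P_t+v_t}\,dt. \tag{10}$$

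*Proof.* The process may be centered. A forward and a backward estimate will be combined, as in the linear two-filter smoother [13]. The backward estimate is a translation-equivariant (Pitman) estimate.

Fix $t\le T-1$. Put $\bar Z=(Z_T-Z_{T-1})/\sqrt s$ and $r=\bar Z-x_t$. Let $\mathcal R$ be the $\sigma$-field generated by
$$Z_u-Z_t-\sqrt s\,(u-t)\bar Z,\qquad t\le u\le T.$$
Both $r$ and $\mathcal R$ depend only on the increments of $x$ and $B$ after $t$. Hence the error of the estimate $\bar Z-\mathbb E[r|\mathcal R]$ is centered and independent of $(x_t,Z_0^t)$. Its variance is $v_t=\mathbb E\,\mathrm{Var}(r|\mathcal R)$.

Give this estimate the weight $P_t/(P_t+v_t)$, with $0/0=0$, and give $\hat x_t$ the remaining weight. This shows that
$$S_t\le\mathbb E\frac{P_tv_t}{P_t+v_t}=\frac14\Big[\mathbb EP_t+v_t-\mathbb E\frac{(P_t-v_t)^2}{P_t+v_t}\Big]. \tag{11}$$

To bound $\int v_t\,dt$, add an independent constant $\Theta\sim\mathcal N(0,A)$ to the signal. The new observation increments on $[t,T]$ are equivalent to $(\mathcal R,\bar Z+\Theta)$. The least error in estimating $x_t+\Theta$ from them is therefore
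$$v_t^A=\mathbb E\,\mathrm{Var}(r\,|\,\mathcal R,\bar Z+\Theta).$$
Since $\mathsf I(r;\bar Z+\Theta|\mathcal R)\le\mathrm{Var}(\bar Z)/(2A)$, Pinsker's inequality and truncation of $r$ give $v_t^A\to v_t$ as $A\to\infty$.

On an interval of length $l$, the new observations carry exactly $\frac12\log(1+slA)$ of information about $\Theta$ given $x$. They carry between $0$ and $M_T(s)$ about $x$. Apply Duncan's formula in reversed time on $[0,T]$ and on $[T-1,T]$, and subtract:
$$\frac s2\int_0^{T-1}v_t^A\,dt\le M_T(s)+\frac12\log\frac{1+sTA}{1+sA}\le M_T(s)+\frac12\log T .$$
By Fatou's lemma, the same bound holds for $v_t$. For $t>T-1$, the estimate $\bar Z$ gives $S_t\le\sigma^2+1/s$. Integrating (11) and using (1) proves (10). ∎

The derivative of $M_T(s)/\sqrt s$ is $(2sM_T'-M_T)/(2s^{3/2})$. For fixed $0<s_1<s_2$, (10) therefore implies
$$\frac{M_T(s_2)}{\sqrt{s_2}}\le\frac{M_T(s_1)}{\sqrt{s_1}}+O(\log T). \tag{12}$$

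### B. Lévy processes and their integrals

A Lévy process $\Lambda$ is called *admissible* if it is nonzero, centered, and $\mathbb Ee^{a_0|\Lambda_1|}<\infty$ for some $a_0>0$. For an integer $m\ge1$, let
$$x_t=\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,d\Lambda_u. \tag{13}$$
Thus $x=\Lambda$ when $m=1$.

Revealing $\Lambda$ on $[0,u]$ shows that $\mathbb EP_{u+t}\ge\mathbb EP_t$. This error is positive for $t>0$, because the posterior is equivalent to the prior. It is bounded, because the linear Kalman–Bucy filter for a chain of integrators has bounded error. By (1), the rate $\bar M(s)=\lim_T M_T(s)/T$ exists and lies in $(0,\infty)$.

**Proposition 3.** *Let $\Lambda$ be admissible, let $0<s_1<s_2$, and put $\varrho=\bar M(s_2)/\bar M(s_1)$.*

*(a) $\varrho\le(s_2/s_1)^{1/(2m)}$, with equality if $\Lambda$ is a Wiener process.*

*(b) If $m=1$ and $\Lambda$ has jumps, the inequality is strict.*

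*(c) For $m=1$, the values taken by $\varrho$ are exactly those in $(1,\sqrt{s_2/s_1}\,]$.*

*Proof of (a).* The monotonicity of entropy in the central limit theorem will be used. It states that, for i.i.d. random vectors $U_i$ with finite entropy and second moments, the entropy of $(U_1+\dots+U_k)/\sqrt k$ is nondecreasing in $k$ ([14]; see [15] for vectors).

Let $x^{(\lambda)}$ be the process (13) driven by $t\mapsto\Lambda_{\lambda t}$, and let $\lambda=k/j>1$ be rational. Take $U_i$ to be the vector of samples of $\sqrt{sjh}\,x^{(1/j)}$ on a grid of step $h$, plus standard Gaussian noise. The normalized sums of $j$ and $k$ copies are the noisy samples of $\sqrt{sh}\,x$ and $\sqrt{sh/\lambda}\,x^{(\lambda)}$. Subtracting the noise entropy and letting $h\to0$ by (9) gives
$$M_T[x](s)\le M_T[x^{(\lambda)}](s/\lambda).$$
Since $x_{\lambda t}=\lambda^{m-1}x^{(\lambda)}_t$, a change of time gives
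$$M_{\lambda T}[x](s)=M_T[x^{(\lambda)}](\lambda^{2m-1}s)\ge M_T[x](\lambda^{2m}s).$$
Hence $\bar M(\lambda^{2m}s)\le\lambda\bar M(s)$. Letting $\lambda$ decrease to $(s_2/s_1)^{1/(2m)}$ proves the bound. For a Wiener process, $x^{(\lambda)}$ has the law of $\sqrt\lambda\,x$, so equality holds for every $\lambda$.

*Proof of (b).* It will be shown that the last integral in (10) is at least $cT$ for large $T$, uniformly in $s\in[s_1,s_2]$. This adds a term $-c'T$ to the right side of (12) and proves (b). The constants below depend only on $\Lambda$, $s_1$ and $s_2$.

*Step 1: reduction to large values of $P_t$.* Put $e_t=\Lambda_t-\hat x_t$. Conditional expectation is a contraction in $L^4$, so $\|e_t\|_4$ is at most twice the $L^4$ error of any causal estimate. The estimate $(Z_t-Z_{t-1})/\sqrt s$, or $0$ for $t<1$, gives $\mathbb EP_t^2\le\mathbb Ee_t^4\le C$. Fix $H$ such that $\Pr(P_t\le H)\ge1/2$ for all $t$ and $s$.

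If $y\ge2z\ge0$, then $(y-z)^2/(y+z)\ge y/6$. Apply this on $\{P_t>4H\}$ when $v_t\le2H$, and on $\{P_t\le H\}$ otherwise. In both cases,
$$\mathbb E\frac{(P_t-v_t)^2}{P_t+v_t}\ge\frac H6\Pr(P_t>4H).$$
It is therefore enough to prove that, for every $j\ge0$,
$$\int_j^{j+2}\Pr(P_t>4H)\,dt\ge c. \tag{14}$$

*Step 2: the optimal filter follows a burst of jumps.* After a possible change of sign, the Lévy measure has mass $\nu\in(0,\infty)$ on some interval $[a,2a]$ with $a>0$. For an integer $R\ge2$, let $E$ be the event that exactly $R$ such jumps occur in $(j,j+1]$. Its probability $q=e^{-\nu}\nu^R/R!$ satisfies $\log(1/q)\le CR\log R$. A prime will denote conditioning on $E$.

Given $E$, these jumps have i.i.d. times and sizes and are independent of the rest of $\Lambda$. Hence $\mathrm{Var}'(\Lambda_t-\Lambda_j)\le CR$ on $[j,j+2]$, and
$$\mathbb E'(\Lambda_t-\Lambda_j)\ge aR-C\qquad\text{on }[j+1,j+2]. \tag{15}$$
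Let $\hat x_t'=\mathbb E'[\Lambda_t|Z_0^t]$. Comparison with the estimate $\hat x_j+\mathbb E'(\Lambda_t-\Lambda_j)$ gives $\mathbb E'(\Lambda_t-\hat x_t')^2\le CR$ on $[j,j+2]$.

The causal mismatch identity [16], a consequence of Girsanov's theorem, states that
$$\frac s2\int_0^{j+2}\mathbb E'(\hat x_t'-\hat x_t)^2dt=\mathrm{KL}\big(\mathrm{law}'(Z_0^{j+2})\,\big\|\,\mathrm{law}(Z_0^{j+2})\big).$$
The right side is at most $\log(1/q)$. Consequently,
$$\int_j^{j+2}\mathbb E'|e_t|\,dt\le C\sqrt{R\log R}. \tag{16}$$

*Step 3: a bounded gain cannot do this.* Since $\Lambda$ is a martingale independent of $B$, the filtering equation [17] reads
$$d\hat x_t=sP_te_t\,dt+\sqrt sP_t\,dB_t.$$
The process $B$ remains a Wiener process when the whole path of $\Lambda$ is added to the filtration. As $\mathbb EP_t^2\le C$, the stochastic integral has mean zero given $E$. Also $\mathbb E'e_j=0$. Thus
$$\mathbb E'(\Lambda_t-\Lambda_j)=\mathbb E'e_t+s\int_j^t\mathbb E'[P_ue_u]\,du .$$
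Integrate over $t\in[j+1,j+2]$, separate the event $P_u\le4H$, and use (15) and (16):
$$aR-C\le C\sqrt{R\log R}+\frac sq\int_j^{j+2}\mathbb E\big[P_u|e_u|\,1_{P_u>4H}\big]du .$$
Fix $R$ so large that the last term must be at least 1. By Hölder's inequality, its integrand is at most $C\Pr(P_u>4H)^{1/4}$. Jensen's inequality now gives (14).

*Proof of (c).* Reveal $\Lambda$ outside $(t-1,t+1)$. The midpoint of the remaining bridge is not determined, since its two increments are i.i.d. and nondegenerate. The observations replace the law of the bridge by an equivalent law. Hence $S_t\ge c>0$ for $1\le t\le T-1$ and $s\le s_2$, and (1) gives $\varrho>1$.

Let $\Pi$ be a compensated Poisson process of rate 1. Approximate it by a step process on a grid of step $h=1/s$. The entropy of this step process per unit time is $O(\log s)$ as $s\to\infty$. By (9), $\bar M[\Pi](s)=O(\log s)$. Since $\bar M[a\Pi](s)=\bar M[\Pi](a^2s)$, the infimum over $a>0$ of $\varrho$ for $a\Pi$ is 1. Otherwise $\bar M[\Pi]$ would grow at least like a power of $s$.

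Finally, the linear filter gives $\bar M[\Lambda](s)\le\frac12\sqrt{s\,\mathrm{Var}\,\Lambda_1}$. By (9), $\varrho$ is therefore continuous along the path $\lambda a\Pi+(1-\lambda)\tilde B$, $0\le\lambda\le1$, where $\tilde B$ is an independent Wiener process. All intermediate values are thus attained. ∎

## V. Results on the loss

Assumptions A1–A3 are in force. For any regular family, Proposition 1 gives
$$L=L_q-10\log_{10}\frac{I_c\Psi_n(I_c)}{I_q\Psi_n(I_q)}+o(1). \tag{17}$$
For finite $n$, the fraction is $M_n(I_c)/M_n(I_q)$. The effect attributed to dithering in [1] is thus a ratio of mutual informations, and its sign is fixed by data processing.

### A. Arbitrary parameter

**Theorem 1.** *For each $\delta>0$ there are $c,\varepsilon_0>0$, depending only on $f$, $N_I$ and $\delta$, such that for every $\varepsilon$-slow process with $\varepsilon\le\varepsilon_0$ and every $n\le\infty$,*
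$$\mathrm{MSE}_q\le(1+\delta)\frac{I_c}{I_q}\,\mathrm{MSE}_c+e^{-c/\varepsilon}. \tag{18}$$
*The bound is achieved with a fixed quantizer and the offsets (3), which depend on the law of $X$ only through $\varepsilon$. Every regular family has $\limsup L\le L_q$, and a constant parameter attains $L_q$.*

*Proof.* By (2), $\Psi_n(I_q)\le(I_c/I_q)\Psi_n(I_c)$. Proposition 1 then gives (18), and its proof identifies the scheme. For equality, take $X_k=\varepsilon\xi/2$ for all $k\ge1$, and $n=\lceil\varepsilon^{-3}\rceil$. Then $M_n(s)=\frac12\log(1+ns\varepsilon^2/4)$. The family is regular, and the fraction in (17) tends to 1. ∎

### B. Independent increments

**Theorem 2.** *With $c$ and $\varepsilon_0$ as in Theorem 1, every $\varepsilon$-slow process with independent increments and $\varepsilon\le\varepsilon_0$ satisfies, in steady state,*
$$\mathrm{MSE}_q\ge(1-\delta)\sqrt{\frac{I_c}{I_q}}\;\mathrm{MSE}_c-e^{-c/\varepsilon}.$$
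*The increments need not be identically distributed. For every regular family of such problems, all limit points of $L$ lie in $[L_q/2,L_q]$.*

*Proof.* By A3, the increments have bounded variance. Dividing (12) by $T=n$ and taking upper limits gives $\sqrt{I_c}\,\Psi_\infty(I_c)\le\sqrt{I_q}\,\Psi_\infty(I_q)$. Proposition 1 gives the bound, after reducing $c$ and $\varepsilon_0$ if necessary. ∎

For one-bit quantization in Gaussian noise, this interval runs from about $0.98$ dB to about $1.96$ dB.

### C. Lévy and integrated Lévy parameters

Let $x$ be given by (13) with $\Lambda$ admissible, and put
$$X_k=\sqrt h\,x_{kh},\qquad h=T/n .$$
For $m=1$, this scaling keeps the jumps comparable to the tracking error as $h\to0$. A Wiener process $\Lambda$ then gives the second model of [1].

**Theorem 3.** *Suppose $I_q<I_c$. The limit $L_{\Lambda,m}=\lim_{T\to\infty}\lim_{h\to0}L$ exists. For $m=1$, it is also the limit of the steady-state loss as $h\to0$. Moreover:*

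*(a) $L_{\Lambda,1}=L_q/2$ if and only if $\Lambda$ is a Wiener process.*

*(b) As $\Lambda$ ranges over the admissible processes, $L_{\Lambda,1}$ takes exactly the values in $[L_q/2,L_q)$.*

*(c) For every $m\ge1$, $\ (1-\frac1{2m})L_q\le L_{\Lambda,m}\le L_q$. Equality holds on the left if $\Lambda$ is a Wiener process.*

*Proof.* By Doob's inequality, $\sup_{t\le T}|\Lambda_t|$ has an exponential moment, and hence so does $\sup_{t\le T}|x_t|$. Thus $X$ is $\varepsilon$-slow with $\varepsilon=C_T\sqrt h$.

The information $M_n$ of the sequence $X$ equals the information $M_T$ of the step process $x_{h\lceil t/h\rceil}$. By (9), it tends to $M_T[x]>0$. Hence $\Psi_n$ is of order $h$ and the family is regular. From (17),
$$L_{\Lambda,m}=L_q-10\log_{10}\big(\bar M(I_c)/\bar M(I_q)\big). \tag{19}$$

For $m=1$, independence of the increments gives $\varepsilon=C\sqrt h$ on the infinite horizon. The step approximation also has mean square error $O(h)$ uniformly in time. By (9), $\Psi_\infty(s)/h\to2\bar M(s)/s$, so the steady-state loss has the same limit (19).

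A centered Lévy process without jumps is a Wiener process. All three statements now follow from (19), Proposition 3 and the monotonicity of $\bar M$. ∎

For example, when the velocity of the parameter is an admissible Lévy process, this loss is at least $3L_q/4$.

### D. Limits of the upper bound

*1) The exponential term in (18) cannot be deleted.* Take Laplacian noise, $f(v)=\frac12e^{-|v|}$, for which $I_q=I_c$. Fix any $\varepsilon$. With probability $\lambda$ let $X_k=\min(1,k\varepsilon/2)$, and otherwise let $X_k=0$.

Put $K_c=K(1)$, and let $K_q$ be the largest relative entropy of $Q(1+V)$ with respect to $Q(V)$. The maximum is attained, because the thresholds range over a compact set of extended reals and the likelihood ratio is bounded. This ratio takes a continuum of values, so no finite quantizer is sufficient and $K_q<K_c$.

Let $l=\log(1/\lambda)\to\infty$, let $n=\lceil l/K_q\rceil$, and fix a small $\delta$. With continuous data, use the estimate 0 until time $(1+2\delta)l/K_c$. Then choose the moving path if the log-likelihood ratio exceeds $(1+\delta)l$. The false alarm probability is at most $\lambda^{1+\delta}$, and the miss probability tends to 0. Since $\delta$ is arbitrary,
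$$n\,\mathrm{MSE}_c\le(1+o(1))\lambda l/K_c.$$

With quantized data, the log-likelihood ratio has increments bounded by 1. On the moving path, their conditional means are at most $K_q$ after time $2/\varepsilon$. By Azuma's inequality, uniformly over threshold rules, the log-likelihood ratio stays below $(1-\delta/2)l$ up to time $(1-\delta)n$ with probability tending to 1. The posterior mean is $o(1)$ throughout this period, so
$$n\,\mathrm{MSE}_q\ge(1-o(1))\lambda l/K_q.$$
The ratio of the errors is therefore asymptotically at least $K_c/K_q>1$, although $L_q=0$.

*2) Causality is needed.* Suppose $I_q<J<I_c$, and fix a small $a=\varepsilon/4$. Let $X^n$ be uniform on a code in $\{\pm a\}^n$ with rate $Ja^2/2$. By Lemma 2, this rate is below the unquantized information for equiprobable inputs. Random coding gives codes with vanishing error probability and minimum Hamming distance at least $n/4$. The noncausal error from $Y^n$ thus tends to 0 as $n\to\infty$.

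By Lemma 2 again, each quantized sample carries at most $(I_q+\delta)a^2/2$ of information, where $I_q+\delta<J$. Fano's inequality bounds the decoding error probability away from 0. An estimate with total squared error below $na^2/4$ identifies the codeword. The average noncausal error from $i^n$ therefore stays above $ca^2$, and the noncausal loss is unbounded.

## VI. Conclusions

Two of the three models in [1] turn out to be extreme cases. For slow parameters, causal time-averaged error and regular families, the constant has the largest quantization loss. The Wiener process has the smallest steady-state loss among processes with independent increments. When $L_q>0$, it is the only minimizer among finely sampled admissible Lévy processes. In this regime, a quantizer designed for a constant comes with a loss guarantee that needs no model of the motion beyond a bound on its speed.

The guarantee concerns optimal estimators. The sensor only runs the recursion (3), but the conditional mean at the receiver may be costly to compute. Uniqueness of the Gaussian minimizer was proved only for $m=1$, and it remains open here for integrated processes.
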